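# Deterministic Multi-Agent Policy Gradients Can Be Doubly Exponential in the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

[Grosnit, Cai and Wynter, 2021] established a local deterministic policy gradient theorem and a zero-variance limit theorem for average-reward multi-agent reinforcement learning on finite state spaces. They suggested geometric ergodicity as a route to continuous states. We determine how far this route carries the two theorems. Suppose that the state mixes uniformly in total variation at rate $\rho$, and that one step of the dynamics stretches distances by at most $L$. Both theorems hold when $\rho L<1$, even without a transition density, and both can fail whenever $\rho L\ge1$. Fast mixing does not, however, give a gradient of moderate size. We construct a ring of $N$ agents with $L=2$ that mixes to any prescribed accuracy in $N$ steps and has a policy gradient of size $2^{\Omega(4^N)}$. We also prove an upper bound with the same doubly exponential rate.

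## 1 Introduction

Deterministic policies are natural in cooperative control, where states are usually continuous. The decentralized actor-critic theory of Grosnit, Cai and Wynter [1] assumes finitely many states. Two of its three contributions concern the gradient of the average reward: a local formula (their Theorem 1) and its recovery from stochastic policy gradients as the variance vanishes (their Theorem 3). Their conclusion proposes an extension to continuous states under geometric ergodicity.

Earlier work obtains regularity of the objective in three ways. One can assume that the transition law is smooth in total variation, for instance through a smooth density [2, 3, 4]. This excludes systems in which an action moves some coordinate without noise. One can assume contraction in a Wasserstein or $C^1$ norm [5, 6, 7]. Or one can discount: the value is Lipschitz if the discount factor times the Lipschitz constant of the dynamics is below one [8], and Hölder with a sharp exponent otherwise [9, 10]. Mixing differs from discounting in an important respect. A discount factor damps the derivative along every trajectory, whereas mixing bounds only differences of expectations.

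We make three contributions: (1) we extend both theorems of [1] under the condition $\rho L<1$, deriving $C^1$ contraction from mixing; (2) we show that the gradient in this regime can be doubly exponential in the mixing time, and prove a nearly matching upper bound; and (3) we show that the condition is sharp, with the limit theorem failing even for a smooth deterministic objective. The main result is (2), stated as Theorem 4.

## 2 Background

There are $N$ agents, indexed by $0,\dots,N-1$. Agent $i$ takes an action $a^i\in\mathbb R^{n_i}$ and has reward $R^i(s,a)$. Let $\bar R=N^{-1}\sum_iR^i$. The state space is $\mathcal S=\mathcal Z\times\mathbb R^d$, with $\mathcal Z$ finite and $d\ge1$. Derivatives in $s$ refer to the second component. Transitions are given by

$$\mathbb E[h(s')\mid s,a]=\int h(f(s,a,w))\,p(s,a,w)\,\lambda(dw),$$

where $\lambda$ is a probability measure and $p(s,a,\cdot)$ is a probability density with respect to $\lambda$. Taking $f$ to depend only on $w$ gives the finite model of [1], as well as models with transition densities. Taking $p\equiv1$ gives control systems $s'=f(s,a,w)$ with arbitrary noise. Throughout, the data have bounded first and second derivatives, as specified in Assumption 3 in the Appendix.

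The joint deterministic policy is $\mu_\theta=(\mu^i_{\theta^i})_i$, with $\theta$ in an open convex set $\Theta$. Its stochastic version plays $\mu_\theta(s)+\sigma\xi$, with fresh noise $\xi$ at each step and $\sigma\in[0,\sigma_0]$. Let $P_{\theta,\sigma}$ be the resulting kernel. For any kernel $P$, put

$$\tau(P)=\sup_{s,s',A}|P(s,A)-P(s',A)|.$$

This coefficient is submultiplicative, and $\operatorname{osc}(Ph)\le\tau(P)\operatorname{osc}h$, where $\operatorname{osc}h=\sup h-\inf h$.

**Assumption 1 (Expansion).** For some $L>1$, the Jacobian of $s\mapsto f(s,\mu_\theta(s)+e,w)$ has Euclidean operator norm at most $L$, for all $\theta,e,w$.

**Assumption 2 (Geometric ergodicity).** For some $C\ge1$ and $\rho\in(0,1)$, we have $\tau(P_{\theta,\sigma}^n)\le C\rho^n$ for all $n$, $\theta$ and $\sigma\in[0,\sigma_0]$.

We allow $\sigma_0=0$, so statements about deterministic policies require only those policies to mix.

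Write $\kappa=(\theta,\sigma)$. Let $\Pi_\kappa$ be the unique stationary law of $P_\kappa$, and let $r_\kappa(s)=\mathbb E\bar R(s,\mu_\theta(s)+\sigma\xi)$. The average reward and the relative value functions are

$$J(\kappa)=\Pi_\kappa(r_\kappa),\qquad V_\kappa=\sum_{n\ge0}\big(P_\kappa^nr_\kappa-J(\kappa)\big),$$

$$Q_\kappa(s,a)=\bar R(s,a)-J(\kappa)+\mathbb E[V_\kappa(s')\mid s,a].$$

## 3 Local Gradients on Continuous State Spaces

The difficulty is to differentiate the series for $V_\kappa$. Its $n$th term has size $O(\rho^n)$, but the chain rule bounds its derivative only by $O(L^n)$. Interpolating with second derivatives would require $\rho L^2<1$. Lemma 1 in the Appendix shows that the derivative has exponential rate at most $\rho L$. Proofs of all the theorems are also given there.

**On-Policy Setting**

**Theorem 1 (Local Deterministic Policy Gradient under Mixing).** *Under Assumptions 1–3, suppose that $\rho L<1$. Then $J(\cdot,0)$ and $Q_{\theta,0}(s,\cdot)$ are continuously differentiable, and for each agent $i$,*

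$$\nabla_{\theta^i}J(\theta,0)=\mathbb E_{s\sim\Pi_{\theta,0}}\Big[\nabla_{\theta^i}\mu^i_{\theta^i}(s)\,\nabla_{a^i}Q_{\theta,0}(s,a)\big|_{a=\mu_\theta(s)}\Big].$$

When $f$ depends only on $w$, we can take $L$ arbitrarily close to one. The condition $\rho L<1$ is therefore automatic in the finite model.

**Limit Theorem**

**Theorem 2 (Zero-Variance Limit under Mixing).** *Under Assumptions 1–3, suppose that $\rho L<1$ and $\sigma_0>0$. Then, locally uniformly in $\theta$,*

$$\lim_{\sigma\downarrow0}\nabla_\theta J(\theta,\sigma)=\nabla_\theta J(\theta,0).$$

**Slower Mixing**

When $\rho L\ge1$, define $\alpha=\log(1/\rho)/\log L\in(0,1]$.

**Theorem 3 (Hölder Bound).** *Under Assumptions 1–3, suppose that $\rho L\ge1$. For each $\beta\in(0,\alpha)$ there is a constant $K$ such that*

$$|J(\theta',\sigma)-J(\theta,\sigma)|\le K|\theta'-\theta|^\beta$$

*for all $\theta,\theta',\sigma$. For $\sigma>0$, the left side is also at most $K\sigma^{\beta-1}|\theta'-\theta|$.*

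The exponent $\alpha$ is that of [9, 10], with the mixing rate in place of the discount factor.

## 4 Constructions

We give two systems, one with a very large gradient and one in which Theorems 1 and 2 break down. Both have scalar actions and $p\equiv1$. Both use the policy class $\mu^i_{\theta^i}(s)=\theta^i$ from the experiments of [1], with $\Theta=\mathbb R^N$.

**The Ring Network**

Fix $L>1$ and an integer $t\le N$ with $L^t\ge8$. Let $b\ge3$ be a large integer, and set

$$k=\lfloor N/t\rfloor,\qquad n=\lfloor L^{2t}/64\rfloor,\qquad m=nk,\qquad q=b/L^{t-1}.$$

Agent $j$ holds a coordinate $s_j\in\mathbb R$. The first $kt$ agents form a ring, whose indices are taken modulo $kt$. Any other agents have next state zero. Every agent receives the reward $\cos s_0$.

For $0\le i<k$, let $I_i=\{l:0\le l<m,\ l\equiv i \pmod k\}$, and define

$$\phi_i(y)=\frac L2\operatorname{Im}\prod_{l\in I_i}\Big(1+\frac{\mathrm i}{\sqrt n}\cos(b^ly)\Big),\qquad \Phi_i(y)=\int_0^y\phi_i(v)\,dv,$$

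$$G_i(x,a,y)=\frac1q\Phi_i(y-qx)+\frac{\mathbf 1_{\{i=0\}}}{2b^{m+1}}\sin(b^my-b^{m+1}a).$$

The ring contains two kinds of agents.

- If $t$ does not divide $j$, agent $j$ is a *relay*, with $s_j'=Ls_{j+1}$.
- If $j=it$, agent $j$ is *noisy*. It draws an independent $w_j$, uniform on $[0,2\pi]$, and moves to the solution of

$$s_j'+G_i(s_{j+1},a^0,s_j')=w_j.\tag{1}$$

A noisy agent's next state is almost uniform whatever its input. Its density carries a small ripple that moves quickly with the input. The complex Riesz product, a device of Salem and Zygmund [11], lets $\phi_i$ carry $n$ frequencies with amplitude of order $L/\sqrt n$ each while staying bounded by $L$. Passing through $t$ agents moves a derivative to the next frequency and at least doubles it. This happens $m$ times.

**The Reset Chain**

Let $\mathcal Z=\{*,0,1,-1\}$, $d=1$ and $\bar a=\sum_ia^i$. From every state $(z,x)$, the chain moves to $(*,0)$ with probability $1-\rho$. Otherwise it moves as follows:

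- from $(*,x)$ to $(0,\bar a)$;
- from $(0,x)$ to $(1,x)$ or $(-1,2\bar a-x)$, with equal probabilities;
- from $(\pm1,x)$ to $(\pm1,Lx)$.

Under a deterministic policy, the two branches carry the same value of $x$. Exploration noise separates them.

If $L$ is an integer and $L^{t-1}$ divides $b$, both constructions can be read modulo $2\pi$. Compactness of the state space therefore does not exclude them.

## 5 Lower Bounds

**Size of the Gradient**

Call a system *normalized* if it satisfies Assumption 3 with $\mathcal S=\mathbb R^N$, scalar actions, $p\equiv1$ and $\mu_\theta(s)=\theta$, and if

$$\|\partial_sf\|\le L,\qquad\|\partial_af\|\le1,\qquad|\nabla\bar R|\le1.$$

Let $\mathcal G(N,L,t,\varepsilon)$ be the supremum of $|\nabla_\theta J(\theta,0)|$ over all $\theta$ and all normalized systems with $\sup_\theta\tau(P_{\theta,0}^t)\le\varepsilon$.

**Theorem 4 (Doubly Exponential Gradients).** *Let $L>1$, $t\le N$, $L^t\ge8$ and $0<\varepsilon\le L^{-t}/2$. Then the gradient exists for every system in this class, and*

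$$\tfrac14\,2^{\lfloor N/t\rfloor L^{2t}/128}\ \le\ \mathcal G(N,L,t,\varepsilon)\ \le\ \exp\big(1000\,NL^{2t}\big).$$

For $t=1$, the theorem gives $\log\mathcal G=\Theta(NL^2)$ as $NL^2\to\infty$. Thus a system that almost forgets its state in one step can have a gradient exponential in the number of agents. For $t=N$ and any fixed $L>1$, it gives

$$\log\log\mathcal G=2N\log L+O(\log N).$$

**Remark.** Neither bound depends on $\varepsilon$. At $\varepsilon=0$, the series for $V$ has only $t$ terms, so $\mathcal G\le1+\sum_{j<t}L^j$. An arbitrarily small amount of residual memory therefore adds a second exponential. The effect has no counterpart in the discounted bound of [8], which is of order $1/(1-\gamma L)$ for discount factor $\gamma$.

**Failure of the Gradient and Limit Theorems**

**Theorem 5 (Sharpness of the Threshold).** *Let $L>1$ and $1/L\le\rho<1$. With either of the following common rewards, the reset chain satisfies Assumptions 1–3 with $C=1$.*

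*(a) For the reward $\mathbf 1_{\{z=1\}}\sin x$, the function $J(\cdot,0)$ is nowhere differentiable. If $\rho L>1$, it is not Hölder continuous of any order above $\alpha$.*

*(b) Let $U$ be any bounded $C^2$ function with bounded first and second derivatives. For the reward $U(a)+(\mathbf 1_{\{z=1\}}-\mathbf 1_{\{z=-1\}})\sin x$, we have $J(\theta,0)=U(\theta)$. Yet there is $c>0$ such that, for almost every $\theta$ and every $i$, the quantity*

$$\sigma^{1-\alpha}\big(\nabla_{\theta^i}J(\theta,\sigma)-\nabla_{\theta^i}J(\theta,0)\big)$$

*has upper limit at least $c$ and lower limit at most $-c$ as $\sigma\downarrow0$.*

Part (a) uses the mechanism behind the rough discounted objectives of [9, 10]. In part (b), both gradients exist but the limit theorem fails, including at $\rho L=1$. Exploration is often viewed as smoothing a rough objective [12], whereas here it creates the roughness. Together, the two parts show that $\alpha$ is optimal in both bounds of Theorem 3.

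**Remark.** Assumption 1 cannot be replaced by a bound on mean expansion. With $L=1/\rho$, the reset chain has $\mathbb E\|\partial_sf\|\le1$, however small $\rho$ is.

## 6 Conclusion

Under uniform geometric ergodicity, the gradient and limit theorems of [1] extend to all systems in our continuous-state class exactly when $\rho L<1$. The mixing rate yields the same threshold and Hölder exponent as a discount factor, but the constants can be doubly exponential in the mixing time. The convergence proof in [1] uses Lipschitz dependence of stationary averages on $\theta$, so Theorems 4 and 5 also limit extensions of that argument. We have not analyzed the actor-critic iterates themselves.

Two quantitative questions remain. The exponents in Theorem 4 differ by a factor of order $t$. Also, the ring has bounded but very large second derivatives, and its objective oscillates rapidly with small amplitude. We do not determine the worst-case gradient when second derivatives are normalized as well.

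## 7 Appendix

### Assumptions

**Assumption 3 (Regularity).** The functions $R^i$ and $p$ are bounded. The maps $R^i$, $p(\cdot,\cdot,w)$, $f(\cdot,\cdot,w)$ and $(\theta,s)\mapsto\mu_\theta(s)$ are $C^2$ in their continuous variables, with uniformly bounded first and second derivatives. All are jointly measurable. The $\mathcal Z$-component of $f$ depends only on $w$ and the current $\mathcal Z$-component. The noise $\xi$ is centered, has finite second moment, and has a $C^1$ density $\nu$ with $\int(1+|x|)|\nabla\nu(x)|\,dx<\infty$.

We use two classical results.

*Carleman's inequalities* ([13, §XI.6], [14, Ch. 9]). The regularized determinant $\det_2(I-A)$ is holomorphic in the Hilbert–Schmidt operator $A$. It equals one at $A=0$ and vanishes exactly when $I-A$ is not invertible. With $\|\cdot\|_2$ the Hilbert–Schmidt norm,

$$|{\det}_2(I-A)|\le e^{\|A\|_2^2/2},\qquad |{\det}_2(I-A)|\,\|(I-A)^{-1}\|\le e^{(1+\|A\|_2^2)/2},$$

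where the second bound holds whenever the inverse exists.

*Hardy's theorem* [15]. If $0<\rho<1$ and $\rho L\ge1$, then $\sum_{n\ge0}\rho^n\sin(L^nx)$ has no finite derivative at any point. If $\rho L>1$, its increment over a step $h$ is nowhere $o(|h|^\alpha)$.

### Proof of Theorems 1 and 2

We first prove a lemma. Its splitting is a vector-valued form of Doeblin's decomposition, which is used to prove quasi-compactness in [16]. Carleman's inequalities and the classical Poisson–Jensen argument then give an explicit bound.

**Lemma 1.** *Let $Ph(s)=\int h(F(s,w))p(s,w)\lambda(dw)$ be a Markov kernel on $\mathcal S$, where $F$ and $p$ are $C^1$ in $s$ and $p$ is bounded. Suppose that $\|\partial_sF\|\le L$ with $L\ge1$, that $|\nabla_sp|\le B$, and that $\tau(P)\le\rho$. Let $0<\rho L<\gamma\le L$ and $\eta=1-\rho L/\gamma$. Then, for every bounded $C^1$ function $h$ with bounded gradient,*

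$$\|\nabla P^nh\|_\infty\le\exp\Big(\frac{68\,dL^2}{\gamma^2\eta^3}\Big)\,\gamma^n\big(\|\nabla h\|_\infty+B\operatorname{osc}h\big).$$

*Proof.* By homogeneity, assume that $\|\nabla h\|_\infty+B\operatorname{osc}h\le1$.

**Step 1: the derivative recursion.** Let $\mathcal B$ be the Banach space of bounded Borel maps $\mathcal S\to\mathbb C^d$ with the supremum norm. Put $u_n=\nabla P^nh$. Differentiation under the integral gives $u_{n+1}=Tu_n+b_n$, where

$$Tu(s)=\int(\partial_sF)^\top u(F)\,p\,d\lambda,\qquad b_n(s)=\int(P^nh)(F)\,\nabla_sp\,d\lambda.$$

Since $\int\nabla_sp\,d\lambda=0$, we have $\|b_n\|\le\rho^nB\operatorname{osc}h$. Also $\|T\|\le L$, so $\|u_n\|\le(n+1)L^n$.

**Step 2: splitting $T$.** Fix a state $s_*$, and put $\omega=P(s_*,\cdot)$ and $H=L^2(\omega;\mathbb C^d)$. Let $\iota:\mathcal B\to H$ be the natural map. Choose a jointly measurable $\chi$ with values in $[0,1]$ such that

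$$\chi(s,y)P(s,dy)=\big(P(s,\cdot)\wedge\omega\big)(dy).$$

Such a version exists because the Borel $\sigma$-field is countably generated. This measure is dominated by $\omega$ and has mass at least $1-\rho$.

Insert the factors $\chi(s,F)$ and $1-\chi(s,F)$ into the integral defining $T$, and call the resulting operators $T_1$ and $T_0$. Then $|T_1u(s)|\le L\int|u|\,d\omega$ for every $s$, so $T_1$ is well defined on $H$. We obtain

$$T=T_1\iota+T_0,\qquad\|T_1\|_{H\to\mathcal B}\le L,\qquad\|T_0\|_{\mathcal B\to\mathcal B}\le\rho L.$$

**Step 3: generating functions.** Put $r=(1+\eta/2)/\gamma$ and $\Lambda=3L/(\gamma\eta)\ge3$. Then $r\rho\le r\rho L\le1-\eta/2$. The following functions are therefore holomorphic near the closed disc $|\zeta|\le r$:

$$M(\zeta)=\zeta(I-\zeta T_0)^{-1}T_1,\qquad g(\zeta)=(I-\zeta T_0)^{-1}\Big(u_0+\sum_{n\ge0}\zeta^{n+1}b_n\Big).$$

On this disc $\|(I-\zeta T_0)^{-1}\|\le2/\eta$, which gives $\|M\|_{H\to\mathcal B}\le\Lambda$ and $\|g\|\le\Lambda^2$.

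For any bounded operator $M:H\to\mathcal B$, each of the $d$ coordinates of $v\mapsto(Mv)(s)$ is a functional of norm at most $\|M\|$. Hence $\sum_j|Me_j(s)|^2\le d\|M\|^2$ for an orthonormal basis $(e_j)$ of $H$. Integrating against $\omega$ gives $\|\iota M\|_2^2\le d\|M\|^2$. It follows that $A(\zeta)=\iota M(\zeta)$ is holomorphic in Hilbert–Schmidt norm, with $\|A(\zeta)\|_2^2\le d\Lambda^2$ on the disc.

Let $D(\zeta)=\det_2(I-A(\zeta))$. Since $D(0)=1$, it has finitely many zeros in the closed disc. For small $\zeta$, the series $u=\sum_n\zeta^nu_n$ satisfies $u=g+M\iota u$, and therefore

$$u=g+M(I-A)^{-1}\iota g.\tag{2}$$

**Step 4: removing the poles.** Fix a state $s$, a unit vector $e\in\mathbb R^d$ and $\delta>0$. The functional

$$\ell(v)=\frac1\delta\int_0^\delta e^\top v(s+xe)\,dx$$

has norm at most one on $\mathcal B$. Moreover,

$$\ell(u_n)=\frac{P^nh(s+\delta e)-P^nh(s)}{\delta},\qquad|\ell(u_n)|\le\frac{\rho^n\operatorname{osc}h}{\delta}.$$

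Thus $\Delta(\zeta)=\sum_n\zeta^n\ell(u_n)$ is holomorphic near $|\zeta|\le r$. By the identity theorem, away from the zeros of $D$ it equals $\ell$ applied to the right side of (2). Carleman's inequalities now give, on the whole disc,

$$|D|\le e^{d\Lambda^2/2},\qquad|D\Delta|\le\Lambda^2(1+2\Lambda)e^{d\Lambda^2/2}\le e^{3d\Lambda^2/2}.$$

These bounds do not depend on $\delta$.

On the circle $|\zeta|=r$, the function $\frac32d\Lambda^2-\log|D|$ is nonnegative and dominates $\log|\Delta|$. Its mean is at most $\frac32d\Lambda^2$, by Jensen's formula and $D(0)=1$. At points with $|\zeta|=1/\gamma$, the Poisson kernel of the disc is at most

$$\frac{r+1/\gamma}{r-1/\gamma}\le\frac5\eta.$$

Since $\log|\Delta|$ is subharmonic, at those points

$$\log|\Delta(\zeta)|\le\frac{15\,d\Lambda^2}{2\eta}\le\frac{68\,dL^2}{\gamma^2\eta^3}.$$

Cauchy's estimate bounds $|\ell(u_n)|$ by the exponential of this quantity times $\gamma^n$. Let $\delta\downarrow0$ and take the supremum over $s$ and $e$. ∎

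**Lemma 2.** *Under Assumptions 1–3, for each $\gamma>\rho L$ there is a constant $K$ such that $\|\nabla P_\kappa^nr_\kappa\|_\infty\le K\gamma^n$ for all $n$ and $\kappa$.*

*Proof.* We may assume that $\gamma\le L$. Choose $t$ with $C\rho^tL^t<\gamma^t$. The kernel $P_\kappa^t$ has the form in Lemma 1, with noise consisting of $t$ pairs $(\xi,w)$. Its expansion is at most $L^t$. Its weight is a product of $t$ values of $p$, so the weight and its gradient are bounded uniformly in $\kappa$. Apply Lemma 1 with parameters $(C\rho^t,L^t,\gamma^t)$ to the functions $P_\kappa^jr_\kappa$ for $0\le j<t$. ∎

We now prove the theorems. For fixed $n$, both $P_\kappa^nr_\kappa(s)$ and its gradient in $s$ are bounded and Lipschitz in $(\kappa,s)$, by Assumption 3 and $\mathbb E|\xi|<\infty$. By Assumption 2, $P_\kappa^nr_\kappa$ converges to $J(\kappa)$ uniformly and geometrically. By Lemma 2 with $\gamma<1$, the differentiated series for $V_\kappa$ also converges uniformly. Hence $V_\kappa$ and $\nabla V_\kappa$ are bounded and uniformly continuous in $(\kappa,s)$. The same then holds, in $(\kappa,s,a)$, for

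$$\nabla_aQ_\kappa=\nabla_a\bar R+\int\big[(\partial_af)^\top\nabla V_\kappa(f)\,p+V_\kappa(f)\nabla_ap\big]\,d\lambda.\tag{3}$$

For bounded continuous $h$, the map $\kappa\mapsto\Pi_\kappa(h)$ is continuous, because it is the uniform limit of the continuous maps $\kappa\mapsto P_\kappa^nh(s)$.

Let $\kappa'=(\theta',\sigma)$. Stationarity of $\Pi_{\kappa'}$ and the identity $V_\kappa(s)=\mathbb EQ_\kappa(s,\mu_\theta(s)+\sigma\xi)$ give the usual performance difference formula (compare [17]):

$$J(\kappa')-J(\kappa)=\mathbb E_{s\sim\Pi_{\kappa'},\,\xi}\big[Q_\kappa(s,\mu_{\theta'}(s)+\sigma\xi)-Q_\kappa(s,\mu_\theta(s)+\sigma\xi)\big].\tag{4}$$

Put $Y_\kappa(s)=\nabla_\theta\mu_\theta(s)\,\mathbb E\nabla_aQ_\kappa(s,\mu_\theta(s)+\sigma\xi)$. This function is bounded and uniformly continuous in $(\kappa,s)$. By uniform continuity of (3), the right side of (4) equals

$$(\theta'-\theta)^\top\Pi_{\kappa'}(Y_\kappa)+o(|\theta'-\theta|).$$

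Therefore $\nabla_\theta J(\kappa)=\Pi_\kappa(Y_\kappa)$, and this gradient is jointly continuous on $\Theta\times[0,\sigma_0]$. Its $i$th block at $\sigma=0$ is the formula in Theorem 1. Joint continuity gives Theorem 2. ∎

### Proof of Theorem 3

Since $\rho L^\beta<1$, we can choose $\gamma>\rho L$ with $\rho^{1-\beta}\gamma^\beta<1$. Below, $K$ may change from line to line. Assumption 2 and Lemma 2 give

$$|P_\kappa^nr_\kappa(z,x)-P_\kappa^nr_\kappa(z,x')|\le K\min\{\rho^n,\gamma^n|x-x'|\}\le K(\rho^{1-\beta}\gamma^\beta)^n|x-x'|^\beta.$$

Summing shows that $V_\kappa$ is $\beta$-Hölder, uniformly in $\kappa$. Hence $Q_\kappa(s,\cdot)$ is bounded and $\beta$-Hölder, uniformly in $(\kappa,s)$. Formula (4) does not require $\rho L<1$, and it gives the first bound.

For $\sigma>0$, using $\int\nabla\nu=0$,

$$\nabla_a\mathbb EQ_\kappa(s,a+\sigma\xi)=-\frac1\sigma\int\big[Q_\kappa(s,a+\sigma x)-Q_\kappa(s,a)\big]\nabla\nu(x)\,dx.$$

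This has norm at most $K\sigma^{\beta-1}$, so (4) gives the second bound. ∎

### Proof of Theorem 4

**Upper bound.** Assumption 2 holds with $\sigma_0=0$, $\rho=\varepsilon^{1/t}$ and $C=1/\varepsilon$. Since $\rho L<1$, Theorem 1 applies.

Write $P=P_{\theta,0}$ and $r=r_{\theta,0}$. Apply Lemma 1 to $P^t$ with expansion $L^t$, mixing coefficient $L^{-t}/2$, $B=0$ and $\gamma=0.9$. Then $\eta=4/9$ and $68/(\gamma^2\eta^3)<957$. Since $\|\nabla P^jr\|_\infty\le L^j$, we get

$$\|\nabla V_{\theta,0}\|_\infty\le\sum_{j<t}\sum_{l\ge0}e^{957NL^{2t}}(0.9)^lL^j\le10\,tL^te^{957NL^{2t}}.$$

By (3) and $t\le N$, we have $|\nabla_\theta J|\le1+\|\nabla V_{\theta,0}\|_\infty\le e^{1000NL^{2t}}$.

**Lower bound.** We check that the ring belongs to the class, and then compute its objective exactly.

**Step 1: the functions $\phi_i$.** Each $I_i$ has $n$ elements, so

$$|\phi_i|\le\tfrac L2(1+1/n)^{n/2}<0.83L.$$

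The frequencies in the product are the sums $\sum_{l\in I_i}\epsilon_lb^l$ with $\epsilon_l\in\{-1,0,1\}$. For $b\ge3$, these are distinct and smaller than $b^m$ in absolute value. Thus $\phi_i$ is a cosine polynomial with no constant term and no term of frequency $b^m$. For $l\in I_i$, its coefficient of $\cos(b^ly)$ is $L/(2\sqrt n)$. In particular, $\Phi_i$ is $2\pi$-periodic and $|\Phi_i|\le2\pi L$.

**Step 2: normalization.** We have

$$\partial_yG_i=\frac1q\phi_i(y-qx)+\frac{\mathbf 1_{\{i=0\}}}{2b}\cos(b^my-b^{m+1}a).\tag{5}$$

Both $|G_i|$ and $|\partial_yG_i|$ are at most $\delta=2\pi L/q+1/b$. Choose $b$ so large that $\delta\le\min\{0.1,\varepsilon/(2N)\}$. Then (1) has a unique solution, which is smooth with bounded derivatives of each order. Implicit differentiation gives

$$\Big|\frac{\partial s_j'}{\partial s_{j+1}}\Big|\le\frac{0.83L}{1-\delta}\le L,\qquad\Big|\frac{\partial s_0'}{\partial a^0}\Big|\le\frac{1}{2(1-\delta)}\le1.$$

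The state Jacobian has at most one nonzero entry in each row and column, so its norm is at most $L$. The action Jacobian has at most one nonzero entry. The system is therefore normalized.

**Step 3: mixing.** The map $y\mapsto y+G_i(x,a,y)$ is increasing and commutes with translation by $2\pi$. A noisy agent's next state thus has density $(1+\partial_yG_i)/(2\pi)$ on an interval of length $2\pi$ that contains $[\delta,2\pi-\delta]$.

Whatever the state and action, this law dominates $1-2\delta$ times the uniform law on $[\delta,2\pi-\delta]$. We can therefore sample it by first tossing an independent coin, which selects that uniform law with probability $1-2\delta$. With probability at least $1-2kt\delta$, all noisy agents select it in each of $t$ consecutive steps. Each relay is at most $t-1$ links from the noisy agent that feeds it. On this event, the state at time $t$ is a function of the uniform draws alone. Hence

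$$\tau(P_{\theta,0}^t)\le2kt\delta\le\varepsilon.$$

**Step 4: the objective.** Integrate against the density in Step 3, using (5) and Step 1. This gives

$$\mathbb E[\cos(b^ls_{it}')\mid s,a]=\frac{L}{4q\sqrt n}\cos(b^lq\,s_{it+1})\qquad(l\in I_i),$$

$$\mathbb E[\cos(b^ms_0')\mid s,a]=\frac1{4b}\cos(b^{m+1}a^0).$$

Under the stationary law, the relay equations imply that $s_{it+1}$ has the same distribution as $L^{t-1}s_{(i+1)t}$. Let $c_l$ be the stationary expectation of $\cos(b^ls_{lt})$. Since $qL^{t-1}=b$ and $mt\equiv0\pmod{kt}$, we obtain

$$c_l=\frac gb\,c_{l+1}\quad(0\le l<m),\qquad c_m=\frac{\cos(b^{m+1}\theta^0)}{4b},\qquad g=\frac{L^t}{4\sqrt n}\ge2.$$

Consequently,

$$J(\theta,0)=c_0=\frac{g^m}{4b^{m+1}}\cos(b^{m+1}\theta^0).$$

The largest gradient is $g^m/4\ge2^{nk}/4$. Finally, $L^{2t}\ge64$ implies $n\ge L^{2t}/128$. ∎

### Proof of Theorem 5

The dynamics are affine, with slopes in $x$ of absolute value at most $L$. The reset gives $\tau(P_{\theta,\sigma})\le\rho$. The assumptions therefore hold.

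Put $\vartheta=\sum_i\theta^i$ and $c_*=(1-\rho)\rho^2/2$. In stationarity, the chain is on a given branch $z=\pm1$, with its last reset $n+2$ steps earlier, with probability $c_*\rho^n$. Conditionally on this event,

$$x=L^n(\vartheta+\sigma X)\quad\text{if }z=1,\qquad x=L^n\big(\vartheta+\sigma(2X'-X)\big)\quad\text{if }z=-1,$$

where $X$ and $X'$ are independent copies of $\sum_i\xi^i$.

**(a)** Here $J(\theta,0)=c_*\sum_{n\ge0}\rho^n\sin(L^n\vartheta)$, so Hardy's theorem applies.

**(b)** Let $\varphi$ be the characteristic function of $X$, and put $\psi(u)=\varphi(u)-\varphi(2u)\varphi(-u)$. Then

$$J(\theta,\sigma)=\mathbb EU(\theta+\sigma\xi)+c_*\sum_{n\ge0}\rho^n\operatorname{Im}\big[e^{\mathrm iL^n\vartheta}\psi(\sigma L^n)\big].$$

Since $\psi(0)=0$, we have $J(\theta,0)=U(\theta)$.

Near zero, $\psi(u)=2\operatorname{Var}(X)u^2+o(u^2)$, and the variance is positive because $\xi$ has a density. At infinity, $\psi(u)=O(1/u)$ because $\nabla\nu$ is integrable. Thus $\Psi(u)=u^{1-\alpha}\psi(u)$ satisfies $|\Psi(u)|\le K\min\{u^2,u^{-\alpha}\}$ for $u>0$, and $\Psi(u_0)\ne0$ for some $u_0>0$. These bounds justify termwise differentiation. Using $\rho=L^{-\alpha}$, the quantity in part (b) equals

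$$c_*\sum_{n\ge0}\operatorname{Re}\big[e^{\mathrm iL^n\vartheta}\Psi(\sigma L^n)\big]+O(\sigma^{2-\alpha}).$$

Along $\sigma=u_0L^{-k}$, this is $c_*W(L^k\vartheta)+o(1)$ as $k\to\infty$, where

$$W(y)=\sum_{j\in\mathbb Z}\operatorname{Re}\big[e^{\mathrm iL^jy}\Psi(u_0L^j)\big].$$

The series converges absolutely, so $|W|\le K'$ for some $K'$. Put $S=\frac12\sum_j|\Psi(u_0L^j)|^2>0$.

Let $E\subset\mathbb R$ have finite positive measure. By the Riemann–Lebesgue lemma, the averages of $W(L^k\vartheta)$ and $W(L^k\vartheta)^2$ over $\vartheta\in E$ tend to $0$ and $S$, respectively. The positive and negative parts of $W$ satisfy

$$2W^\pm=|W|\pm W\ge W^2/K'\pm W.$$

Their averages over $E$ therefore have lower limit at least $S/(2K')$. By the reverse Fatou lemma, the average over $E$ of $\limsup_kW^\pm(L^k\vartheta)$ is at least $S/(2K')$. Since $E$ is arbitrary, this bound holds for almost every $\vartheta$, and hence for almost every $\theta$. Take $c=c_*S/(2K')$. ∎
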